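# A Single Tensegrity with $2N+O(1)$ Edges for All Unlabeled Planar Formations in General Position

Claude

*Autonomous unpublished manuscript*

## Abstract

Nabet and Leonard stabilize a planar formation of $N$ vehicles with a virtual tensegrity whose cables and struts depend on the desired shape and often join nearly all pairs of vehicles. We show that if the designer may choose which vehicle takes which position, one fixed set of at most $2N+C$ cables and struts suffices. It stabilizes every planar point set with at most $\max\{2,\varepsilon N\}$ points on a line. Here $C$ and $\varepsilon>0$ are absolute constants, and the edge count is optimal up to the additive constant, which is very large. The stresses depend smoothly on the shape. The formation can be steered slowly between any two such point sets without collisions, with every cable always in tension and every strut always in compression. When the pairing of vehicles with positions is prescribed, the same stress criterion requires three cable–strut layouts to cover all placements in general position, for $N\ge8$. Seven layouts with $4N-10$ edges suffice, but exponentially many are needed with at most $(4-\delta)N$ edges, for any fixed $\delta>0$.

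## 1 Introduction

A group of vehicles used as a sensor array has to change its geometry as its task changes. It is useful to make such changes with few interconnections and without redesigning them. The type of each interconnection also matters: a tether or a physical cable can pull but cannot push.

Nabet and Leonard [1] control the shape of a formation with the internal forces of a tensegrity. Given a planar shape, they compute a positive semidefinite stress matrix of rank $N-3$ and read the cables and struts from its entries. They identify the number of edges as a limitation, since their graphs are often nearly complete while the lower bound is $2N-2$. The signs of the edges also vary with the shape. When planning a reconfiguration, they treat the pairing of vehicles with final positions as a design choice. We ask how much of the tensegrity can be fixed in advance by using that choice.

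Fixed cables and struts are known to suffice for strictly convex shapes. Connelly [2] gave layouts with $2N-2$ edges that stabilize every convex $N$-gon, and Connelly, Jackson, Tanigawa and Zhang [3] study such braced polygons further. For non-convex shapes, Kelly and Micheletti [4] construct universally rigid frameworks with $2N-2$ bars. Their graph is a wheel, in which the sign of the stress in a spoke depends on which way the rim turns. Yang, Cao, Fang and Chen [5] construct tensegrities on given configurations in general position, again with signs computed from the configuration. Work on fixed signed graphs [6, 7] asks whether some or all generic labeled placements are rigid or globally rigid. Our requirement lies between these two: every point set must work under some labeling.

We construct, for each $N\ge5$, one layout with at most $2N+C$ edges that stabilizes, under a suitable labeling, every set of $N$ points with at most $\max\{2,\varepsilon N\}$ on a line (Theorems 3.4 and 4.3). This includes all sets in general position and all sufficiently large square grids. The placements we use form a connected set, on which the stresses vary smoothly. Slowly retuning the springs therefore carries the formation between any two of these shapes (Theorem 4.5).

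We also determine what is lost when the pairing is prescribed. Two layouts never suffice, however dense they are, and three do for $N\ge 8$ (Theorem 5.2). Any family of subexponentially many layouts must include one with $(4-o(1))N$ edges, and the constant $4$ is sharp (Theorem 5.3).

Several of our tools are classical. Adding stresses so that an edge cancels is due to Connelly [2, 8]. Lemma 3.2 combines his argument for spider webs with projective rescaling of stresses [9]. We find convex subsets with the same-type lemma of Bárány and Valtr [10]. Reserving a structure to absorb leftover points is a standard combinatorial method, used for convex polygons by Pór and Valtr [11]. The main new ingredient is a block with two edges per node, up to a constant per block, that can take in leftover points without any change of signs.

Section 2 defines the layouts and Section 3 proves their stability. Section 4 constructs the pairing and the reconfiguration. Section 5 treats prescribed pairings, and Section 6 discusses limitations.

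## 2 Tensegrity Models with Fixed Cables and Struts

### 2.1 Layouts and stabilizing stresses

A *layout* is a simple graph in which each edge is marked as a cable or a strut. A *placement* $q$ assigns a point $q_i\in\mathbb R^2$ to each node. We often use the same letter for a node and its position. *General position* means that no three points are collinear. We call $(p_1,\dots,p_k)$ *convex* if these points are the vertices of a strictly convex polygon in counterclockwise order.

A stress $\omega_{ij}=\omega_{ji}$ has a stress matrix $\Omega$ with off-diagonal entries $-\omega_{ij}$ and zero row sums, so that
$$f^T\Omega f=\sum_{i<j}\omega_{ij}(f_i-f_j)^2 .$$
Let $\mathcal A(q)$ be the space of vectors $(\varphi(q_i))_i$ with $\varphi:\mathbb R^2\to\mathbb R$ affine. The stress is:

- in *equilibrium* if $\mathcal A(q)\subseteq\ker\Omega$;
- *stabilizing* if $\Omega\succeq0$ and $\ker\Omega=\mathcal A(q)$, which is the criterion of [1, 2];
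- *proper* if it is positive on cables, negative on struts and zero on all other pairs.

A *flex* is a velocity field $p$ whose strain $(q_i-q_j)\cdot(p_i-p_j)$ vanishes on every edge. The layout is *infinitesimally rigid* at $q$ if every flex is an infinitesimal rigid motion.

A layout *holds* a non-collinear placement $q$ if it is infinitesimally rigid at $q$ and has a proper stabilizing stress there. For $N\ge4$ this requires at least $2N-2$ edges, because the rigidity matrix has rank $2N-3$ and its rows are dependent.

A *dependency* is a vector $\lambda$ orthogonal to $\mathcal A(q)$. The matrix $\lambda\lambda^T$ is then a positive semidefinite equilibrium stress matrix, with $\omega_{ij}=-\lambda_i\lambda_j$. The dependency of a convex quadrilateral alternates in sign. Its stress is therefore positive on the four sides and negative on the two diagonals.

### 2.2 Blocks and assemblies

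A *block* with $m\ge1$ cells has three *anchors* $a,b,c$. Its $i$th cell has nine *chain nodes*, listed in the table below, and three *slot nodes* $x_i,y_i,z_i$. We begin with the edges in the table, where $v'_0=h'_0=a$ and $v_{m+1}=h_{m+1}=c$.

| node | cables to | strut to |
|---|---|---|
| $v_i$ | $b,\ v'_{i-1}$ | $u_i$ |
| $u_i$ | $a,\ u'_i$ | $v_i$ |
| $u'_i$ | $u_i,\ b$ | $v'_i$ |
| $v'_i$ | $v_{i+1},\ a$ | $u'_i$ |
| $h_i$ | $b,\ h'_{i-1}$ | $s_i$ |
| $s_i$ | $s'_i,\ w_i$ | $h_i$ |
| $s'_i$ | $a,\ s_i$ | $h'_i$ |
| $h'_i$ | $h_{i+1},\ a$ | $s'_i$ |
| $w_i$ | $s_i,\ u_i$ | $v_i$ |

The first four rows form the *first chain*, with $8m+1$ edges. The other five form the *second chain*, with $10m+1$ edges. Then, in each cell and omitting the index $i$, we

- delete the struts $uv$ and $vw$;
- add the cables $ux,\ xy,\ yv,\ yz,\ zw$;
- add the struts $xv,\ uz,\ yw$.

The finished block has $12m+3$ nodes and $24m+2$ edges.

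The *role* of a node is its name without the index. We arrange the fifteen roles in the cyclic order
$$a,\ s',\ s,\ w,\ u,\ u',\ b,\ c,\ x,\ y,\ z,\ v,\ v',\ h,\ h'. \tag{1}$$
List the chain nodes cell by cell, in the order of the table. A placement of the block is *admissible* if the following conditions hold.

**(A1)** Any nine consecutive chain nodes, together with the anchors, are convex when ordered by their roles as in (1).

**(A2)** In each cell, $(u,x,y,v)$ and $(u,y,z,w)$ are convex.

The slot nodes appear only in (A2). In particular, they need not be in convex position with the rest of the cell.

An *assembly* consists of four *base nodes* $1,2,3,4$, some disjoint blocks, and some *spare nodes*. The base has cables $12,23,34,41$ and struts $13,24$. Every anchor and every spare node is joined by cables to $1,3$ and by struts to $2,4$. An assembly with $N$ nodes, $n_b$ blocks and $n_s$ spare nodes has
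$$2N-2+8n_b+2n_s \tag{2}$$
edges. Its placement is *admissible* if $(q_1,q_2,q_3,q_4)$ is convex and every block is admissibly placed.

## 3 Stability Analysis

We show that an assembly holds all its admissible placements. The first lemma treats the base, anchors and spare nodes. The second treats the chains.

**Lemma 3.1.** *Let $B$ be a non-collinear set of nodes, and let $\lambda$ be a dependency on $B$ with no zero entry. Join $i,j\in B$ by a cable if $\lambda_i\lambda_j<0$ and by a strut otherwise. Join every node outside $B$ to each $j\in B$, by a cable if $\lambda_j>0$ and by a strut otherwise. This layout holds the placement, wherever the nodes outside $B$ are.*

**Proof:** See Appendix A.

**Lemma 3.2.** *Suppose a layout holds a placement. Add new nodes, and new edges that each have at least one new end. Assume that:*

1. *each new node has exactly two cables and one strut, and forms with its three neighbors a strictly convex quadrilateral in which the strut is a diagonal;*
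2. *the new nodes induce a tree;*
3. *some affine function $\varphi$ satisfies $\varphi(q_i)\varphi(q_j)\ge0$ on new cables and $\varphi(q_i)\varphi(q_j)\le0$ on new struts, and is nonzero at all new nodes and at some old neighbor of a new node.*

*Then the enlarged layout holds the enlarged placement.*

**Proof:** See Appendix A.

**Lemma 3.3.** *Suppose a layout holds a placement, and an admissibly placed block is attached by identifying its anchors with three of the nodes. Then the enlarged layout holds the enlarged placement.*

**Proof:** We first attach the two chains as they appear in the table, before any edge is deleted.

In each row, the first cable neighbor, the node, the second cable neighbor and the strut neighbor occur in the cyclic order (1). The chain nodes among them lie within nine consecutive terms of the list. Hence (A1) gives condition 1 of Lemma 3.2.

The nodes of the first chain induce a path. Those of the second induce a path with the leaves $w_i$ attached. This gives condition 2.

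Let $\varphi$ be a nonzero affine function vanishing at $a$ and $b$. By (A1), it has one sign on the roles $s',s,w,u,u'$ and the other on $c,v,v',h,h'$. Every strut in the table joins these two groups and no cable does. Both chains have an edge to $c$, so condition 3 holds.

Applying Lemma 3.2 to the first chain gives a proper stabilizing matrix $\Omega_1$. Applying it next to the second chain gives a proper stabilizing matrix $\Omega_2$. Extend both by zeros to all nodes.

*The stress.* Fix a cell. The triples $(u,v,w)$, $(u,y,v)$ and $(u,y,w)$ are counterclockwise, so
$$y-u=\alpha(v-u)+\beta(w-u),\qquad \alpha>0>\beta .$$
There is therefore a dependency $\lambda$ on $\{u,v,w,y\}$ with $\lambda_y\ne0$ and $\lambda_v\lambda_w<0$. Its stress on $vw$ is positive. Scale $\lambda$ so that this stress cancels the negative stress of $\Omega_2$ on $vw$.

Let $\mu$ and $\eta$ be nonzero dependencies of $(u,x,y,v)$ and $(u,y,z,w)$. Restoring the cell index, put
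$$\Omega=\kappa\,\Omega_1+\Omega_2+\sum_{i=1}^m\left(\lambda^{(i)}\lambda^{(i)T}+\kappa_i\,\mu^{(i)}\mu^{(i)T}+\kappa_i'\,\eta^{(i)}\eta^{(i)T}\right). \tag{3}$$
The stress on $v_iw_i$ is zero. We choose $\kappa_i$ and $\kappa_i'$ to cancel two more stresses.

On $u_iv_i$, the stress of $\Omega_1$ is negative, that of $\mu^{(i)}$ is positive, and $\eta^{(i)}$ contributes nothing. A unique $\kappa_i$ makes the total zero. It is an affine function of $\kappa$ with positive slope.

The pair $u_iy_i$ is a diagonal of the first quadrilateral and a side of the second. A unique $\kappa_i'$ makes its total stress zero. It too is affine in $\kappa$ with positive slope.

Now take $\kappa$ large. The edges remaining among $u,v,w,x,y,z$ are the eight added edges and the cable $uw$. Each belongs to exactly one of the two quadrilaterals, as a side if it is a cable and as a diagonal if it is a strut. The term of that quadrilateral dominates, so the sign is correct. Every other edge receives stress only from $\kappa\Omega_1+\Omega_2$, and non-edges have zero stress. Thus $\Omega$ is proper.

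All terms of (3) are positive semidefinite and annihilate $\mathcal A(q)$. A vector in $\ker\Omega$ lies in $\ker\Omega_2$, so away from the new slot nodes it agrees with an affine function. Orthogonality to $\lambda^{(i)}$, $\mu^{(i)}$ and $\eta^{(i)}$ forces agreement at $y_i$, $x_i$ and $z_i$ in turn. Thus $\Omega$ is stabilizing.

*Rigidity.* Add $uv$, $vw$ and $uy$ to every cell. The resulting graph contains both chains, and each of $y,x,z$ is attached in turn by two non-parallel edges. It is therefore infinitesimally rigid.

Consider a flex of the layout without these extra edges. The vector of its strains on all pairs is orthogonal to every equilibrium stress. The stress of $\eta$ shows that the strain on $uy$ is zero. The stress of $\mu$ then shows the same for $uv$, and that of $\lambda$ for $vw$. The flex is thus a flex of the larger graph, and hence a rigid motion. $\square$

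We now use the springs of [1] on the edges of the layout. Let $q^e$ be a desired placement with edge lengths $r^e_{ij}$ and proper stabilizing stress $\omega$. Define the spring constants and rest lengths
$$k_{ij}=\frac{\pi\,\omega_{ij}}{\arctan\omega_{ij}}>0,\qquad l_{ij}=r^e_{ij}\Big(1-\frac{\arctan\omega_{ij}}{\pi}\Big)>0 .$$
With $r_{ij}=\|q_i-q_j\|$ and damping $\nu>0$, the vehicles obey
$$\ddot q=-\nu\dot q-\nabla V(q),\qquad V=\tfrac12\sum_{\text{edges}}k_{ij}(r_{ij}-l_{ij})^2 . \tag{4}$$
The actual stress in an edge is $k_{ij}(1-l_{ij}/r_{ij})$. It equals $\omega_{ij}$ at $q^e$, so $q^e$ is an equilibrium.

**Theorem 3.4.** *Let $U$ be the set of admissible placements of an assembly in which no two nodes coincide. The assembly holds every $q^e\in U$. A proper stabilizing stress can be chosen as a smooth, $SE(2)$-invariant function on $U$. For every $\nu>0$, the shape of $q^e$ is locally exponentially stable under (4).*

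**Proof:** Apply Lemma 3.1 to the base, anchors and spare nodes. Then attach the blocks one at a time by Lemma 3.3.

The set $U$ is open and $SE(2)$-invariant. Consider the slice on which $q_1=0$ and $q_2$ lies on the positive horizontal axis. The rigidity matrix has constant rank, so the equilibrium stresses supported on the edges form a smooth vector bundle over this slice. The proper stabilizing stresses form an open subset of the bundle with nonempty convex fibers. A partition of unity combines local smooth choices into a global one. We extend it to $U$ by invariance.

The second variation of $V$ at $q^e$ is
$$\sum_{\text{edges}}\omega_{ij}\|p_i-p_j\|^2+\sum_{\text{edges}}\frac{k_{ij}l_{ij}}{(r^e_{ij})^3}\big((q^e_i-q^e_j)\cdot(p_i-p_j)\big)^2 .$$
Both sums are nonnegative, and their total vanishes exactly on rigid motions. Each eigenvalue $\theta$ of this form gives two eigenvalues of the linearization of (4), the roots of $\zeta^2+\nu\zeta+\theta=0$. Three roots are zero, and they correspond to the $SE(2)$ orbit. All others have negative real part. The linearization modulo $SE(2)$ is therefore Hurwitz. $\square$

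## 4 Change of Shape

### 4.1 Pairing nodes with positions

By (2), we need an assembly with boundedly many blocks and spare nodes. The sizes of its blocks must be fixed before the point set is known. The first lemma below supplies large blocks, and the second places leftover points in their slots.

**Lemma 4.1.** *For every $k\ge3$ there is $\gamma\in(0,1/k]$ with the following property. Any set of $n\ge1$ points with fewer than $\gamma n$ on each line contains disjoint clusters $Y_1,\dots,Y_k$, each of size at least $\gamma n$, such that every $(p_1,\dots,p_k)\in Y_1\times\dots\times Y_k$ is convex.*

**Proof:** For sets in general position this is the positive fraction Erdős–Szekeres theorem [10]. See Appendix B for the extension.

Any fifteen of these clusters, if they have at least $m$ points each, give an admissible placement of a block with $m$ cells. We assign the roles to the clusters in the cyclic order (1), starting from any role. We then put the nodes of each role at distinct points of its cluster.

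We say that a triangle $(u,v,w)$ *accepts* three points if they can be named $x,y,z$ so that (A2) holds. An *arc* of a polygon is a closed piece of its boundary that begins and ends at vertices, traversed counterclockwise.

**Lemma 4.2.** *Let a strictly convex polygon have $41$ pairwise disjoint arcs. On each arc choose two triples of vertices, one named $u,v,w$ and the other named $v,w,u$ in their order along the arc. Among any five distinct points of the plane, some three are accepted by one of these $82$ triangles.*

**Proof:** See Appendix B.

**Theorem 4.3.** *There are absolute constants $C$ and $\varepsilon>0$ such that, for every $N\ge5$, some assembly $T_N$ with $N$ nodes and at most $2N+C$ edges has the following property. Every set $X$ of $N$ points with at most $\max\{2,\varepsilon N\}$ on each line is the set of node positions of an admissible placement of $T_N$.*

**Proof:** Take $\gamma$ from Lemma 4.1 with $k=1249=83\cdot15+4$. Put
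$$\varepsilon=\gamma^2,\qquad C=8(84+\gamma^{-2})+30 .$$

If $\varepsilon N<2$, use no blocks. The set $X$ is in general position and has at least five points, so it contains a convex quadrilateral for the base [12]. There are $4N-10\le 2N+C$ edges.

Otherwise let $m=\lfloor\gamma N\rfloor$. Then $m\ge2$ and $\gamma N/2\le m\le N/1249$. We place the nodes in three steps.

*Step 1: reserved blocks.* Apply Lemma 4.1 to $X$, and take the base from the last four clusters. Divide the other clusters into $83$ consecutive groups of fifteen. Place a block with $m$ cells on each group.

In blocks $1,3,\dots,81$, start the roles at $u$, so that $u,v,w$ occur in this order. In blocks $2,4,\dots,82$ and in block $83$, start at $v$, so that the order is $v,w,u$. Leave the slot nodes of block $83$ unplaced. The number of unused points is
$$N-4-82(12m+3)-(9m+3)=N-993m-253\ge3m+2 .$$

*Step 2: covering most of the rest.* Let $n$ be the current number of unused points. While $n\ge3m+17$, place on them a block with
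$$m'=\min\Big\{\lceil\gamma n\rceil,\ \Big\lfloor\frac{n-3m-5}{12}\Big\rfloor\Big\}\ge1$$
cells. Lemma 4.1 applies because $\gamma n>3\gamma m>\varepsilon N$.

At least $3m+2$ points remain after each such step. If the second term attains the minimum, the process stops. Otherwise the step uses more than $\gamma^2N$ points. Hence we add at most $\gamma^{-2}+1$ blocks and finish with
$$3m+2\le n\le3m+16 .$$

*Step 3: absorption.* We perform rounds $j=1,\dots,m$. Each round uses three more points, so at least five are unused when it begins.

In round $j$, consider the triangles $(u_j,v_j,w_j)$ of blocks $1,\dots,82$. Their vertices come from distinct clusters and form a convex polygon. The pairs of blocks $(1,2),(3,4),\dots,(81,82)$ determine $41$ disjoint arcs as in Lemma 4.2. One of these triangles therefore accepts three unused points. Move the slot nodes of its cell to those points. Its block remains admissible.

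The three vacated points come from consecutive clusters outside group $83$. Call them $x,y,z$ in cluster order. With the $j$th cell of block $83$ they form a convex hexagon $(v_j,w_j,u_j,x,y,z)$. Place the slot nodes of that cell on them. Condition (A2) then holds for that cell.

After $m$ rounds every block is completely and admissibly placed. The remaining $n-3m\le16$ points become spare nodes.

The number and sizes of the blocks, and the number of spare nodes, depend only on $N$. They define $T_N$. The edge bound follows from (2). $\square$

### 4.2 Tracking a path of shapes

Let $U_N$ be the set of admissible placements of $T_N$ in which no two nodes coincide.

**Lemma 4.4.** *The set $U_N$ is connected.*

**Proof:** First allow nodes to coincide. We use the fact that an open set is connected if a coordinate projection of it has connected image and connected fibers.

In a block, the anchors range over the counterclockwise triangles, which form a connected set. Place the chain nodes in their listed order. The anchors and the preceding eight chain nodes, or all preceding ones if there are fewer, form a convex polygon. Condition (A1) asks us to insert the next node into a specified side of this polygon. The allowed positions form an intersection of open half-planes. It is nonempty, since it contains points just outside the midpoint of that side.

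In each cell, $y$ then ranges over the open wedge to the right of both directed lines $uv$ and $uw$. The nodes $x$ and $z$ are inserted into specified sides of the triangles $(u,y,v)$ and $(u,y,w)$. All these fibers are nonempty and convex.

The admissible placements of a block thus form a connected open set. The same argument applies to the base, and the spare nodes are unconstrained. So the admissible placements of $T_N$ form a connected open set. Removing coincidences removes finitely many linear subspaces of codimension two, which preserves connectedness. $\square$

**Theorem 4.5.** *Let $q^0\in U_N$, let $X$ be as in Theorem 4.3, and let $\nu>0$. There is a smooth path $q^e:[0,1]\to U_N$ from $q^0$ to a labeling of $X$. Tune the springs of Theorem 3.4 to $q^e(\min\{t/\tau,1\})$ at time $t$, and start the vehicles at rest at $q^0$. For all sufficiently large $\tau$:*

1. *the shape error is $O(1/\tau)$ uniformly in time, and decays exponentially after time $\tau$;*
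2. *no two vehicles collide;*
3. *every cable is in tension and every strut is in compression at all times.*

**Proof:** The path exists by Theorem 4.3 and Lemma 4.4. The rest is the standard argument for slowly varying systems [13], applied modulo $SE(2)$.

Express positions and velocities in the frame determined by nodes $1$ and $2$. Let $e$ be the deviation from the current equilibrium in these coordinates, and put $\sigma=t/\tau$. For small $e$ and $t\le\tau$,
$$\dot e=J(\sigma)e+O(\|e\|^2)+O(1/\tau),$$
where $J(\sigma)$ is smooth and Hurwitz by Theorem 3.4.

Let $P(\sigma)\succ0$ solve $J^TP+PJ=-I$. By compactness of $[0,1]$, the function $W=e^TPe$ is uniformly comparable to $\|e\|^2$ and satisfies
$$\dot W\le-\|e\|^2+C'\|e\|^3+C'\|e\|/\tau$$
for some constant $C'$. Since $e(0)=0$, this gives $\|e\|=O(1/\tau)$. After time $\tau$ the last term is absent, and $e$ decays exponentially.

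Along the compact planned path, all pairwise distances and all $|\omega_{ij}|$ on edges are bounded away from zero. Statements 2 and 3 follow by continuity. $\square$

The final placement again lies in $U_N$, so the same layout serves for every later change of shape.

## 5 Prescribed Pairings

Suppose now that the position of each vehicle is prescribed, and let $N\ge4$. Call a family of layouts on $\{1,\dots,N\}$ *complete* if every placement in general position has a proper stabilizing stress for some member. The lower bounds below also hold if cables and struts may have zero stress. The families we construct also give infinitesimal rigidity.

**Lemma 5.1.** *Let $q$ be in general position. Suppose an affine function $\varphi$ is positive at a node $i$ and at its strut neighbors, and negative at its cable neighbors. Then no stabilizing stress on the layout is nonnegative on cables and nonpositive on struts.*

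**Proof:** For such a stress, equilibrium gives
$$\Omega_{ii}\varphi(q_i)=\sum_{j\ne i}\omega_{ij}\varphi(q_j)\le0 .$$
Since $\Omega\succeq0$, the $i$th coordinate vector lies in $\ker\Omega=\mathcal A(q)$. The other $N-1\ge3$ nodes are then collinear, a contradiction. $\square$

**Theorem 5.2.** *No family of at most two layouts is complete. For $N\ge8$ there is a complete family of three layouts, each with $8N-36$ edges.*

**Proof:** Given two layouts, put node $1$ in the open positive quadrant. For $k=1,2$, make the $k$th coordinate of node $j$ negative if $1j$ is a cable of layout $k$, and positive otherwise. These conditions are open, so they can be met in general position. Lemma 5.1, applied with the two coordinate functions, excludes both layouts.

For the construction, identify a set $B$ of eight nodes with $\{+,-\}^3$. Let layout $k$ be the layout of Lemma 3.1 whose signs on $B$ are given by the $k$th coordinate. It has $28+8(N-8)$ edges.

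If layout $k$ does not hold $q$, no dependency on $B$ has these strict signs. By Stiemke's theorem of the alternative, some nonzero affine function $\varphi_k$ has these signs weakly on $B$. It vanishes at no more than two nodes, so a small perturbation makes all its signs strict. If all three layouts failed, $(\varphi_1,\varphi_2,\varphi_3)$ would take all eight sign patterns. But three lines cut the plane into at most seven regions. $\square$

**Theorem 5.3.** *There is a complete family of seven layouts, each with $4N-10$ edges. For every $\delta\in(0,4)$ there is $c_\delta>0$ such that any complete family of layouts with at most $(4-\delta)N$ edges each has at least $e^{c_\delta N}$ members.*

**Proof:** Four nodes in general position have a dependency with no zero entry. Up to an overall sign, it has one of seven sign patterns. Lemma 3.1 gives the first statement.

For the second, consider the curve $\{(1+\xi,\xi^2):0\le\xi\le1/100\}$ and its three rotations about the origin through multiples of $\pi/2$. Give each of the four curves probability $1/4$, uniformly in $\xi$. Place the nodes independently according to this distribution. They are almost surely in general position.

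*Claim.* Given at most three distinct points of these curves in general position, with prescribed signs, some affine function has those signs, is positive on one entire curve, and is negative on another.

Suppose two of the points lie on the same curve. The line through them stays close to a coordinate axis and strictly separates the two adjacent curves. Take a function vanishing on this line, with the correct sign at the third point if there is one. A small perturbation gives the correct signs at the first two points.

Otherwise the points lie on different curves. Extend their signs to all four curves so that exactly three curves have the same sign. This is possible because at least one curve has no given point. Any one curve is strictly separated from the other three by a line. This proves the claim.

Now fix a layout with at most $(4-\delta)N$ edges, and put $D=\lceil64/\delta\rceil$. Call a node a *hub* if its degree exceeds $D$. There are at most $8N/D\le\delta N/8$ hubs. At most $(1-\delta/4)N$ other nodes have four or more hub neighbors. Thus at least $\delta N/8$ non-hubs have at most three hub neighbors.

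For each such node $i$, let $S_i$ consist of $i$ and its non-hub neighbors. Each $S_i$ has at most $D+1$ elements and meets at most $(D+1)^2$ of these sets, counting itself. We can therefore select at least $\delta N/(8(D+1)^2)$ pairwise disjoint sets $S_i$.

Condition on the positions of the hubs. For each selected $i$, use the claim to choose $\varphi_i$ negative at the hubs joined to $i$ by cables and positive at those joined by struts. Each node of $S_i$ has probability at least $1/4$ of landing where $\varphi_i$ has the sign required by Lemma 5.1. That lemma therefore applies at $i$ with probability at least $4^{-D-1}$, independently for the selected nodes.

The layout succeeds with probability at most $e^{-c_\delta N}$, where
$$c_\delta=\frac{\delta\,4^{-D-1}}{8(D+1)^2}.$$
A complete family succeeds with probability one, so it has at least $e^{c_\delta N}$ members. $\square$

## 6 Final Remarks

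With a free pairing, the edges of the tensegrity and their signs can be fixed before the shape is known. The cost over the minimum $2N-2$ is a bounded number of edges. With a prescribed pairing, even a subexponential family of layouts requires asymptotically twice as many edges.

The constant $C$ in our proof is enormous and $\varepsilon$ is very small, so Theorem 4.3 is an asymptotic statement. For small groups, the assembly without blocks has $4N-10$ edges and serves every point set that contains a convex quadrilateral. Our layouts have some nodes of high degree, and our pairings and paths do not minimize the distance traveled. The lower bounds of Section 5 concern the stress criterion of [1, 2], not arbitrary control laws.

Some restriction on collinear points is necessary. If $N-1$ points lie on a line, every equilibrium stress vanishes at the remaining node. We do not know whether exactly $2N-2$ fixed edges suffice for large $N$ in general position, or whether $3N+O(1)$ suffice in three dimensions.

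## A Appendix

**Proof of Lemma 3.1.** Take a basis of the dependencies supported on $B$. For each node $k\notin B$, add a dependency supported on $B\cup\{k\}$ with entry $1$ at $k$. These vectors span all dependencies.

Subtract $\kappa\lambda$ from each of them, with $\kappa$ so large that each resulting vector $\eta$ has the signs of $-\lambda$ on $B$. Together with $\lambda$, these vectors still span all dependencies. Hence $\lambda\lambda^T+\sum\eta\eta^T$ is stabilizing. Its stress has the sign of $-\lambda_i\lambda_j$ for $i,j\in B$, and the sign of $\lambda_j$ between $k\notin B$ and $j\in B$. It vanishes on all other pairs, so it is proper.

The complete graph on the non-collinear set $B$ is infinitesimally rigid. Every other node has two non-parallel edges to $B$, so the whole layout is infinitesimally rigid. $\square$

**Proof of Lemma 3.2.** Let there be $n$ new nodes. By conditions 1 and 2, there are $3n-(n-1)=2n+1$ new edges.

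At a new node $i$, the solutions of $\sum_j\omega_{ij}(q_i-q_j)=0$ form a line. The dependency of the quadrilateral gives a solution that is positive on both cables and negative on the strut. Matching scale factors along the tree gives a stress $\omega'$ on the new edges that has the correct strict signs and balances every new node. Every stress on the new edges that balances the new nodes is a multiple of $\omega'$.

The $2n\times(2n+1)$ matrix of these balance equations therefore has rank $2n$. Its transpose is injective, so a flex that vanishes at the old nodes vanishes everywhere. Since the old layout is infinitesimally rigid, so is the enlarged one.

The forces that $\omega'$ exerts on the old nodes have zero resultant and zero moment. By infinitesimal rigidity, they are canceled by some stress $\omega''$ on the old edges. Let $\Psi$ be the matrix of the equilibrium stress $\omega'+\omega''$.

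Let $\mathcal Z$ be the space of vectors that vanish at the old nodes, and write $\varphi_i=\varphi(q_i)$. Each $f\in\mathcal Z$ has the form $f_i=\varphi_ig_i$ with $g\in\mathcal Z$. The matrix with entries $\varphi_i\Psi_{ij}\varphi_j$ has zero row sums, because $\Psi$ annihilates $\mathcal A(q)$. Hence
$$f^T\Psi f=\sum_{\text{new edges}}\omega'_{ij}\varphi_i\varphi_j\,(g_i-g_j)^2 .$$
By condition 3, all coefficients are nonnegative. They are positive on the tree and on at least one edge to an old node. So $\Psi$ is positive definite on $\mathcal Z$.

Let $\Omega$ be a proper stabilizing matrix of the old layout, extended by zeros. It is positive semidefinite with kernel $\mathcal A(q)\oplus\mathcal Z$. Modulo $\mathcal A(q)$, the form $\Psi$ is thus positive definite on $\ker\Omega$. It follows that $\kappa\Omega+\Psi$ is stabilizing for all large $\kappa$. It is also proper for large $\kappa$, since $\kappa\Omega$ determines the signs on the old edges. $\square$

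## B Appendix

**Proof of Lemma 4.1.** We use two published results.

- *Erdős–Szekeres theorem* [12]. There is $M\ge2k$ such that any $M$ points in general position include the vertices of a convex $2k$-gon.
- *Same-type lemma* ([10]; see [14] for improved constants). For every $M$ there is $\rho\in(0,1]$ with the following property. Disjoint finite planar sets $X_1,\dots,X_M$ whose union is in general position have subsets $Z_i\subseteq X_i$, with $|Z_i|\ge\rho|X_i|$, such that the orientation of three points from three different $Z_i$ depends only on their indices.

Put $\gamma=\rho/(2M)$. The hypothesis implies $\gamma n>1$, so $n>2M$. Perturb the points into general position without changing any nonzero orientation. Split them into $M$ parts of size at least $n/(2M)$, and apply the same-type lemma. Then apply the Erdős–Szekeres theorem to one representative of each subset.

After renumbering, we have clusters $Z_1,\dots,Z_{2k}$ of size at least $\gamma n$, and every choice of one perturbed point from each is convex. In the original positions, a triple taken from three clusters in cyclic order is therefore counterclockwise or collinear.

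Suppose three points from distinct even-numbered clusters are collinear. Name them $p,p',p''$ in the cyclic order of their clusters, starting so that $p'$ lies between the other two on the line. Some odd-numbered cluster $Z$ lies cyclically between the clusters of $p$ and $p'$. For $z\in Z$, neither $(p,z,p')$ nor $(z,p',p'')$ is clockwise. Thus $z$ lies weakly to the right and weakly to the left of the same directed line. All of $Z$ is then on that line, contrary to the hypothesis.

The clusters $Y_i=Z_{2i}$ have the required property. $\square$

**Proof of Lemma 4.2.** We first give a sufficient condition for acceptance. Suppose three points lie strictly to the right of both directed lines $uv$ and $uw$, and no line through two of them meets the triangle $uvw$. Their directions from $u$ are distinct and lie in an open half-plane. Name them $x,y,z$ in counterclockwise order as seen from $u$.

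The triples $(u,x,y)$, $(u,x,v)$ and $(u,y,v)$ are then counterclockwise. So is $(x,y,v)$, because $u$ and $v$ lie on the same side of the line $xy$. Hence $(u,x,y,v)$ is convex. The same argument applies to $(u,y,z,w)$, so the triangle accepts the three points.

Let $K$ be the polygon together with its interior. Draw the lines through pairs of the five given points. From each given point outside $K$, also draw the two supporting lines to $K$. This makes at most $20$ lines. A line meets the boundary of $K$ in at most two points or in one side, so it meets at most two arcs. Some arc $\Gamma$ therefore misses all the drawn lines. Since $\Gamma$ is connected, its convex hull misses them too.

Let $p$ be one of the five points. We claim that no line through $p$ contains two points of $\Gamma$.

If $p\in K$, such a line would meet $K$ in a chord with both ends on $\Gamma$, or in a side contained in $\Gamma$. Then $p$ would lie in the convex hull of $\Gamma$. This is impossible, because $p$ lies on a drawn line.

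If $p\notin K$, removing its two supporting lines splits the boundary of $K$ into two pieces. Each piece meets every line through $p$ at most once, and $\Gamma$ lies in one piece. This proves the claim.

The pairs $(\xi,\xi')$ of points of $\Gamma$, with $\xi$ strictly before $\xi'$, form a connected set. By the claim, $p$ lies strictly to the right of all the directed lines $\xi\xi'$, or strictly to the left of all of them. Three of the five points are of the same kind.

If these three lie to the right, use the triangle named $u,v,w$ along $\Gamma$. If they lie to the left, use the triangle named $v,w,u$. In either case they lie strictly to the right of $uv$ and $uw$, and their connecting lines miss the triangle. They are therefore accepted. $\square$
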